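# The Capacity of Noisy Sums for Differentially Private Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for private linear regression add Gaussian noise to sums of per-record statistics, in one round or in many. We determine how much precision such algorithms can attain. Take $n$ Gaussian records in dimension $d\ge\log^2 n$, a parameter of norm at most $B$, and a Gaussian differential privacy budget $\mu\le1$. We prove that $T$ adaptive rounds on the same data leave an error of order at least
$$B\left(1+n^{o(1)}\cdot\frac{n^2\mu^2}{d^2T}\right)^{-T/2},$$
even when the labels are noiseless. This bound does not vanish as $T\to\infty$. Error $\alpha$ therefore requires about $d\sqrt{\log(B/\alpha)}/\mu$ records, whichever statistics are summed and however many rounds are used. Gradient boosting with shrinking clipping thresholds attains this sample size. Above it, boosting uses the optimal number of rounds up to a constant. Private algorithms that are not restricted to sums can succeed with about $\sqrt d$ times fewer records.

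## 1 Introduction

The error of ordinary least squares is proportional to the label noise $\sigma$ and does not depend on the size $B$ of the parameter. Private regression usually loses this property. Algorithms such as AdaSSP [Wan18] clip each record, sum a statistic over the dataset, and add noise proportional to the clipping threshold. Their error then scales with the labels rather than with the residuals.

Tang et al. [TAK+23] showed experimentally that boosting AdaSSP makes it much less sensitive to the threshold. Their algorithm, BoostedAdaSSP, releases the Gram matrix once and then repeatedly fits clipped residuals. For a scalar mean, they also proved that a second round reduces the dependence on $B$. This raises three questions. Could a better statistic replace the iteration? How much can one round gain? Do enough rounds remove the dependence on $B$ altogether?

We answer these questions for all algorithms built from Gaussian mechanisms on sums. The statistics may have any dimension, may be chosen adaptively, and may use every record in every round. The attainable precision is
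$$\log\frac{B}{\text{error}}\;\approx\;\frac T2\log\left(1+\frac{n^2\mu^2}{d^2T}\right).\tag{1}$$
Here $\approx$ hides absolute constants and a factor $n^{o(1)}$ on $n^2\mu^2/d^2$. The right side is the capacity of $T$ uses of a Gaussian channel with total energy $n^2\mu^2/d^2$. It grows with $T$ at first and then saturates. So iteration is necessary, and no amount of it removes a factor $\sqrt{\log(B/\alpha)}$ from the sample size needed for error $\alpha$. A variant of BoostedAdaSSP attains (1).

Our main contribution is the lower bound, and its main difficulty is the reuse of data. Given the earlier releases, the records are no longer independent. The influence of one record then depends on all the others, which together determine the parameter exactly. We show that this influence is close to a linear function of features that depend only on the public transcript. Such functions are insensitive to small changes of the parameter, except on an exponentially thin set. A stopping argument then shows that the algorithm is unlikely to place the parameter in these sets, with no loss in the number of rounds.

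Finally, the limit (1) comes from summation and not from privacy alone. For noiseless labels, $\mu=1$ and $\alpha=Be^{-d}$, sums need $d^{3/2-o(1)}$ records, whereas $O(d)$ suffice for a general private algorithm (Appendix A.3).

The results are asymptotic, and the constants are not optimized. The lower bound does not cover amplification by subsampling, random sketches, or objective perturbation.

### 1.1 Additional Related Work

Private gradient methods with thresholds adapted to the residuals are analyzed in [VTJ22, LJK+23]. Iterative shrinking of a confidence region is used in [BDKU20], and [LSS+26] iterates on residuals with a sketched Gram matrix. Our algorithm combines adaptive thresholds with the design of [TAK+23]. Its role here is to show that the lower bound is tight. Under approximate differential privacy, the stability-based estimator of [BHH+24] needs no bound on the parameter.

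The lower bound of [CWZ21] for private regression is proportional to $\sigma$, so it vanishes for noiseless labels. Packing arguments [BS16] give $n\gtrsim\sqrt{d\log(B/\alpha)}/\mu$. This is smaller than our bound by $\sqrt d$, and Appendix A.3 shows that unrestricted algorithms attain it up to an additive $2d$.

The need for interaction has been studied in the local model [STU17, DF20], where least squares is a standard example of a problem solvable in one round. In that model, reusing records can give an exponential advantage [JMR20]. The closest lower bounds in spirit concern precision under memory constraints in Gaussian regression [SSV19, OAI26]. They also limit the rate at which a learner can localize the parameter, but each sample there is fresh. Replacing one record at a time, as we do, is a standard hybrid argument in privacy lower bounds; see, for example, [CU21].

## 2 Preliminaries

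The records $z_i=(x_i,y_i)$, $i\in[n]$, are i.i.d. with
$$x\sim\mathcal N(0,I_d),\qquad y=\langle\theta,x\rangle+\sigma\zeta,\qquad |\theta|\le B,$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $x$. The excess squared error of an estimate $\hat\theta$ is $|\hat\theta-\theta|^2$. Projecting a predictor onto the linear functions does not increase its excess error, so our lower bound also applies to nonlinear predictors.

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|_q$ for $L^q$ norms. Throughout,
$$\ell=\log n,\qquad \ell^2\le d\le n,\qquad 0<\mu\le1,$$
and $n$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one record. A mechanism is $\mu$-GDP (Gaussian differentially private) if distinguishing its outputs on neighbors is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$.

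**Theorem 2.1** ([DRS22]). *If $h$ has $\ell_2$-sensitivity $\Delta$, then $GM(h,\mu)=h+\mathcal N(0,\Delta^2\mu^{-2}I)$ is $\mu$-GDP. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP.*

### 2.2 Noisy-Sum Algorithms

**Definition 2.2.** A *$T$-round noisy-sum algorithm with budget $\mu$* has fixed $\mu_1,\dots,\mu_T>0$ with $\sum_t\mu_t^2\le\mu^2$. In round $t$, it uses its coins and the earlier releases $W_{<t}$ to choose a measurable map $\phi_t$ from records to a Euclidean space. This map must satisfy $|\phi_t(z)-\phi_t(z')|\le\mu_t$ for all $z,z'$. The algorithm then receives
$$W_t=\sum_{i=1}^n\phi_t(z_i)+\mathcal N(0,I).$$
Its output is any function of its coins and $W_{\le T}$.

Such an algorithm is $\mu$-GDP. The class contains noisy histograms, noisy marginals, and full-batch noisy gradient descent with any clipping, momentum or preconditioning based on earlier releases. It contains AdaSSP and BoostedAdaSSP when the ridge parameter is fixed or computed from the noisy Gram matrix.

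Subtracting a known vector, we assume $\phi_t(z_0)=0$ for a fixed record $z_0$, so that $|\phi_t|\le\mu_t$. Fix the coins and $z_2,\dots,z_n$. The *reference run* is the run whose first record is $z_0$. Let $u_t$ be its noise vectors and $\mathbb E^\circ$ its expectation. Define
$$L_t(z)=\exp\sum_{v\le t}\Big(\langle u_v,\phi_v(z)\rangle-\tfrac12|\phi_v(z)|^2\Big),\qquad \Delta_t=L_t-L_{t-1}.$$

**Lemma 2.3.** *For each $z$, $L_t(z)$ is a martingale in the reference run. It is the likelihood ratio of $W_{\le t}$ when $z$ replaces $z_0$. For $q\ge2$,*
$$\|L_t(z)^{\pm1}\|_q\le e^{q\mu^2},\qquad \|\Delta_t(z)\|_q\le C\sqrt q\,\mu_t\,e^{2q\mu^2}.$$

*Proof.* The first two claims follow by dividing Gaussian densities round by round. Given the past, $L_t/L_{t-1}=e^N$ with $N\sim\mathcal N(-a^2/2,a^2)$ and $a\le\mu_t$. Iterating $\mathbb Ee^{\pm qN}=e^{q(q\mp1)a^2/2}$ gives the first bound. For the second, use $|e^N-1|\le|N|\max(1,e^N)$ and conditional Cauchy–Schwarz. ∎

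## 3 Gradient Boosting with Adaptive Clipping Bounds

Algorithm 1 fits clipped residuals with a fixed preconditioner, as BoostedAdaSSP does. In each round it tries $J=\lceil\log_2n\rceil+1$ thresholds and selects one using noisy counts. It does not need to know $\sigma$. Write $\mathrm{clip}(x,a)=x\min(1,a/|x|)$.

> **Algorithm 1: Boosting with adaptive thresholds**
>
> **Input:** data $(X,y)$, budget $\mu$, number of rounds $T$, bound $B$.
>
> 1. Set $\hat\theta_0=0$ and $a_0=B$. Replace each $x_i$ by $\mathrm{clip}(x_i,2\sqrt d)$.
> 2. If $n\mu^2>d^2$, set $\Gamma=GM(X^\top X,\mu/\sqrt2)^{-1}$. Otherwise set $\Gamma=I/n$.
> 3. For $t=1,\dots,T$, with residuals $r_i=y_i-\langle\hat\theta_{t-1},x_i\rangle$:
>    - For each $a\in\{2^{-j}a_{t-1}:0\le j<J\}$, release $\#\{i:|r_i|\le a\}$ and $g_a=\sum_ix_i\,\mathrm{clip}(r_i,15\sqrt\ell\,a)$. Each release uses $GM$ with budget $\mu/\sqrt{4JT}$.
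>    - Let $a_t$ be the smallest $a$ whose noisy count is at least $n/2$, or $a_{t-1}$ if there is none.
>    - Set $\hat\theta_t=\hat\theta_{t-1}+\Gamma\,\widehat{g_{a_t}}$, where the hat denotes the released value.
> 4. Return $\hat\theta_T$.

The Gram matrix can be released together with the first round. So this is a $T$-round noisy-sum algorithm with budget $\mu$.

**Theorem 3.1.** *There is an absolute constant $C_2$ with the following property. Suppose that $\sigma\le B$ and*
$$\beta:=C_2\left(\frac{\ell d\sqrt T}{n\mu}+\min\left\{\sqrt{\frac dn},\frac{d^{3/2}}{n\mu}\right\}\right)\le\frac12.$$
*Then, with probability at least $0.99$,*
$$|\hat\theta_T-\theta|\le\beta^TB+\sigma\big(\beta+C_2\sqrt{d/n}\big).$$

The proof is in Appendix A.1.

## 4 Theoretical Analysis

We now show that no noisy-sum algorithm does substantially better. For a sufficiently large absolute constant $C_1$, put
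$$\Xi=\ell^4e^{C_1\mu\sqrt\ell}.$$
This factor is always $n^{o(1)}$, and it is polylogarithmic when $\mu\le\ell^{-1/2}$.

**Theorem 4.1.** *Let $\sigma\ge0$, $B>0$ and $T\ge1$. For every $T$-round noisy-sum algorithm with budget $\mu$, there is a $\theta$ with $|\theta|\le B$ such that, with probability at least $0.9$,*
$$|\hat\theta-\theta|>\frac B{30}\left(1+\frac{\Xi^2n^2\mu^2}{d^2T}\right)^{-T/2}\ge\frac B{30}\exp\left(-\frac{\Xi^2n^2\mu^2}{2d^2}\right).$$

Call an algorithm *$\alpha$-accurate* if, for every $|\theta|\le B$, its error is at most $\alpha$ with probability at least $1/2$.

**Corollary 4.2.** *Let $\alpha>0$ satisfy $\sigma\le\alpha\le B/900$. Put $b=\log(B/\alpha)$ and $N=n\mu/(d\sqrt b)$.*

1. *If $N\le1/\Xi$, no noisy-sum algorithm is $\alpha$-accurate, however many rounds it uses.*
2. *If $N\ge\Xi$, the least number of rounds of an $\alpha$-accurate noisy-sum algorithm is $\Theta(\lceil b/\log N\rceil)$. Algorithm 1 attains this order.*

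When $\beta\le1/2$, the two theorems even agree on the contraction factor per round, up to $n^{o(1)}$, provided that $n\mu^2\le dT$, $T\ge d$, or $d=n^{o(1)}$. In the remaining regime we do not determine this factor.

*Proof of Theorem 4.1.* Rescale the labels so that $B=2\sqrt d$, and fix the algorithm's coins. Regard each statistic as a function of $(x,\zeta)$ and the noiseless label $y=\langle\theta,x\rangle$. We suppress $\zeta$, so expectations over $x$ include it. Let $\mathbb P_\theta$ be the law of the releases and $p_t(\cdot\mid\theta)$ the density of $W_{\le t}$.

Draw $\theta$ and $G$ independently from $\gamma=\mathcal N(0,I_d)$, and run the algorithm at $\theta$. For $\tau\in[0,1]$ put
$$\theta^\tau=\theta\cos\tau+G\sin\tau,\qquad U_\tau h(\theta)=\mathbb E_G\,h(\theta^\tau).$$
The $U_\tau$ are commuting self-adjoint Markov operators on $L^2(\gamma)$.

Let $m=\lfloor d/\ell^2\rfloor$. For $s\le m^{-1/2}$, the operator $U_s^m$ averages over a Gaussian with covariance $r^2I$, where
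$$r^2=1-\cos^{2m}s\ge ms^2/2.\tag{2}$$
Call a set $\mathcal B\subset\mathbb R^d$ *$s$-thin* if $U_s^m\mathbf 1_{\mathcal B}\le e^{-d}$ everywhere. The first proposition says that a likelihood which is stable under steps of size $s$ cannot concentrate on such a set.

**Proposition 4.3.** *Let $\mathcal B$ be $s$-thin, $\tau\in[0,1]$ and $c=U_\tau\mathbf 1_{\mathcal B}$. For every nonnegative $f\in L^1(\gamma)$,*
$$\mathbb E\big[c(\theta)f(\theta)\,\mathbf 1\{f(\theta^s)\ge f(\theta)/9\}\big]\le3e^{-\ell^2/2}\,\mathbb Ef(\theta).$$

The step size shrinks as the budget is spent. Define
$$V_0=m,\qquad V_t=V_{t-1}\big(1+\Xi^2n^2\mu_t^2/d^2\big),$$
and let $s_t$ be the largest integer power of two that is at most $V_t^{-1/2}$. We call the distinct values among $s_0,\dots,s_T$ *levels*. Since $\log(V_T/V_0)\le\Xi^2n^2$, there are at most $n^3$ levels, whatever $T$ is. For a level $s$, define the grid $\mathcal G_s=\{jsn^{-14}:0\le j\le n^{14}\}$.

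The second proposition says that the algorithm cannot distinguish $\theta$ from $\theta^s$ while the path between them mostly avoids certain thin sets.

**Proposition 4.4.** *There are $s_{t-1}$-thin sets $\mathcal B_{t,s}(w_{<t})$, one for each round $t$, level $s$ and history $w_{<t}$, with the following property. For a level $s$, define*
$$Y_t^s=\sum_{v\le t}\mu_v^2\sum_{\tau\in\mathcal G_s}\mathbf 1\{\theta^\tau\in\mathcal B_{v,s}(W_{<v})\},\qquad R=\max\{t:s_t\ge s,\ Y_t^s\le n^{-40}\}.$$
*For each $(\theta,G)$, let $E$ be an event determined by the stopped transcript $W_{\le R}$, chosen measurably in $(\theta,G)$. Then*
$$\mathbb E_{\theta,G}\big[\mathbb P_\theta(E)-e\,\mathbb P_{\theta^s}(E)\big]\le Cn^{-4}.$$

For fixed $(\theta,G)$, the event $\{R\ge t\}$ depends only on $W_{<t}$. In particular, $R$ is a stopping time.

We now combine the propositions. Call time $t$ *stable* if
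$$p_t(W_{\le t}\mid\theta^{s_t})\ge p_t(W_{\le t}\mid\theta)/9.$$
Time $0$ is stable. Put
$$c_t=\sum_s\sum_{\tau\in\mathcal G_s}\big(U_\tau\mathbf 1_{\mathcal B_{t,s}(W_{<t})}\big)(\theta),\qquad Z_t=\sum_{v\le t}\mu_v^2c_v,$$
and let $t^*$ be the last $t\le T$ with $Z_t\le n^{-44}$. These quantities depend only on $(\theta,W)$, which is independent of $G$.

*All times up to $t^*$ are stable.* Fix a level $s$. Since $\mathbb E_GY^s_{t^*}\le Z_{t^*}$, we have $Y^s_{t^*}\le n^{-40}$ except with probability $n^{-4}$. In that case, every $t\le t^*$ with $s_t=s$ satisfies $t\le R$.

Let $E$ be the event that some $t\le R$ with $s_t=s$ is unstable. Splitting $E$ according to the first such $t$ gives $\mathbb P_{\theta^s}(E)\le\mathbb P_\theta(E)/9$. Proposition 4.4 then gives $(1-e/9)\,\mathbb E\,\mathbb P_\theta(E)\le Cn^{-4}$. Summing over levels, all times $t\le t^*$ are stable except with probability $C/n$.

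*The time $t^*$ equals $T$.* Apply Proposition 4.3 with $f=p_{t-1}(w_{<t}\mid\cdot)$ to each of the at most $n^{18}$ terms of $c_t$, and integrate over $w_{<t}$. Since $\sum_t\mu_t^2\le1$,
$$\mathbb E\sum_t\mu_t^2c_t\,\mathbf 1\{t-1\text{ is stable}\}\le3n^{18}e^{-\ell^2/2}.$$
If $t^*<T$ and all times up to $t^*$ are stable, this sum is at least $Z_{t^*+1}>n^{-44}$. By Markov's inequality, that has probability $o(1)$. Hence $T$ is stable with probability $1-o(1)$.

*The output is far from $\theta$.* Let $r_T=s_T\sqrt{m/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So by (2), every ball of radius $e^{-3/2}r_T\sqrt d$ is $s_T$-thin. Apply Proposition 4.3 with $\tau=0$ and $f=p_T(w\mid\cdot)$ to the ball centered at $\hat\theta(w)$, and integrate over $w$. With probability $1-o(1)$,
$$|\hat\theta-\theta|>e^{-3/2}r_T\sqrt d\ge\frac B{30}\sqrt{V_0/V_T}.$$
The arithmetic–geometric mean inequality gives $V_T/V_0\le(1+\Xi^2n^2\mu^2/(d^2T))^T$. Also, $|\theta|\le B$ with probability $1-o(1)$. All these bounds are uniform in the coins, so averaging yields the required $\theta$. ∎

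Appendix A.2 proves the corollary and the two propositions.

## A Appendix

### A.1 Omitted Proof in Section 3

*Proof of Theorem 3.1.* Put $e_t=\theta-\hat\theta_t$ and $\nu_t^2=\sigma^2+|e_t|^2$. The condition $\beta\le1/2$ implies $T\le n^2$ and $d/n\le1/(C_2\ell)$. With probability at least $0.99$, the following hold in every round $t$.

- (a) No covariate is clipped, $|X^\top\zeta|\le C\sqrt{nd}$, $\|\Gamma\|_{\rm op}\le2/n$, and $\|I-\Gamma X^\top X\|_{\rm op}\le C\min\{\sqrt{d/n},\,d^{3/2}/(n\mu)\}$.
- (b) The noise added to each $g_a$ has norm at most $C\ell d\sqrt T\,a/\mu$.
- (c) Each noisy count, divided by $n$, is within $0.1$ of $\Pr(|\mathcal N(0,\nu_{t-1}^2)|\le a)$.
- (d) Every residual satisfies $|r_i|\le5\sqrt\ell\,\nu_{t-1}$.

Items (a) and (b) are standard bounds on Gaussian vectors and matrices. Each fails with probability $e^{-\Omega(d)}$, and there are polynomially many in $n$.

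For (c), slabs in $\mathbb R^{d+1}$ have VC dimension $O(d)$. Their empirical probabilities are therefore uniformly accurate to $C\sqrt{d/n}\le0.05$. The noise in every count is at most $C\ell\sqrt T/\mu\le0.05n$.

For (d), consider the residual of record 1 with its unclipped covariate. In the reference run, $\hat\theta_{t-1}$ is independent of that record, so the bound fails with probability at most $2n^{-12}$. By Lemma 2.3 and Cauchy–Schwarz, it fails in the real run with probability at most $Cn^{-6}$. Take a union bound over records and rounds.

By (c), a threshold $a$ passes the count test if $a\ge\nu_{t-1}$, and it passes only if $\nu_{t-1}\le2a$. In particular,
$$a_t\le\max(2\nu_{t-1},\,a_{t-1}/n).\tag{3}$$

We claim that $\max(\sigma,|e_t|)\le2a_t$ for all $t$. This holds at $t=0$. In round $t$, either $a_t$ passed the test or $a_t=a_{t-1}$. In both cases $\max(\sigma,|e_{t-1}|)\le2a_t$, so by (d) no residual is clipped in $g_{a_t}$. Hence
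$$e_t=(I-\Gamma X^\top X)e_{t-1}-\sigma\Gamma X^\top\zeta-\Gamma(\widehat{g_{a_t}}-g_{a_t}).$$
By (a) and (b),
$$|e_t|\le\beta a_t/8+C\sigma\sqrt{d/n}\le\beta a_t/8+\sigma/2,\tag{4}$$
which proves the claim. Combining (3) and (4) gives $a_{t+1}\le\beta a_t+3\sigma$, so $a_T\le\beta^{T-1}B+6\sigma$. Substitute this into the first inequality of (4). ∎

### A.2 Omitted Proofs in Section 4

#### A.2.1 Proof of Corollary 4.2

Since $b\ge2\log30$, Theorem 4.1 shows that $\alpha$-accuracy requires
$$T\log(1+\Xi^2N^2b/T)>b.$$
This is impossible if $\Xi N\le1$. If $N\ge\Xi$, then $y=b/T$ satisfies $y\le4\log N+\log(1+y)$, so $T=\Omega(b/\log N)$.

Conversely, take $T=\lceil8b/\log N\rceil\le2b$. We have $d/n\le1/N$ and $N\ge\ell^4$, so $\beta\le C(\ell/N+N^{-1/2})\le N^{-1/4}$. Theorem 3.1 bounds the error by $Be^{-2b}+\sigma/2\le\alpha$. ∎

#### A.2.2 Proof of Proposition 4.3

Let $h=c\sqrt f$. The left side is at most
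$$3\langle h,U_s\sqrt f\rangle\le3\|U_sh\|_2\|\sqrt f\|_2.$$
The operators commute and $0\le c\le1$, so $U_s^m(c^2)\le e^{-d}$ everywhere. Cauchy–Schwarz gives $(U_s^mh)^2\le e^{-d}U_s^mf$, and therefore $\|U_s^mh\|_2\le e^{-d/2}\|\sqrt f\|_2$. By the spectral theorem and Hölder's inequality,
$$\|U_sh\|_2\le\|U_s^mh\|_2^{1/m}\|h\|_2^{1-1/m}\le e^{-d/(2m)}\|\sqrt f\|_2.$$
Finally, $d/m\ge\ell^2$. ∎

#### A.2.3 Proof of Proposition 4.4

Let $g_r$ now denote the $\mathcal N(0,r^2)$ density, and put $\bar x=(1,x)$. For a finite signed measure $\kappa$ on $\mathbb R$ with total variation $\|\kappa\|$, and a real or Hilbert-valued function $h$, define
$$D_\vartheta^\kappa[h]=\mathbb E_x\left[\bar x\otimes\int h\big(x,\langle\vartheta,x\rangle+\eta\big)\,\kappa(d\eta)\right].$$
The coordinates of $\bar x$ are orthonormal. So for a random real function $h$ and $q\ge2$, the Bessel and Jensen inequalities give
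$$\big\|\,|D_\vartheta^\kappa[h]|\,\big\|_q\le\|\kappa\|\sup_z\|h(z)\|_q.\tag{5}$$

We split $\kappa$ into low and high frequencies. Fix an even Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. For a large absolute constant $C_0$, set
$$\Lambda_t=\frac{C_0\ell^2}{s_{t-1}d},\qquad k_t(y)=\Lambda_tk(\Lambda_ty),\qquad \kappa_t^<=k_t*\kappa,\qquad \kappa_t^>=\kappa-\kappa_t^<.$$
The first lemma shows that the high frequencies of a fixed function are negligible at almost every parameter.

**Lemma A.1.** *Let $\|\kappa\|\le2$, and let $\Phi$ be Hilbert-valued with $|\Phi|\le1$. If $\vartheta$ is Gaussian with any mean and covariance $r^2I$, where $r^2\ge ms_{t-1}^2/2$, then*
$$\Pr\big(|D_\vartheta^{\kappa_t^>}[\Phi]|>e^{-32\ell^2}\big)\le e^{-2d}.$$

*Proof.* Put $\omega(a)=\|g_a-k*g_a\|_1$. We first check that $\omega(a)\le Ce^{-a^2/4}$. This is immediate for $a\le1$. For $a\ge1$, the Fourier transform of $f=g_a-k*g_a$ is $(1-\hat k(\xi))e^{-a^2\xi^2/2}$, which vanishes on $[-1,1]$. The bound follows from $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$.

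Write $D=D_\vartheta^{\kappa_t^>}[\Phi]$, $p=2m$, and $F_x(y)=\int\Phi(x,y+\eta)\,\kappa_t^>(d\eta)$. With independent $x_1,\dots,x_p$,
$$|D|^p=\mathbb E_{x_1,\dots,x_p}\prod_{j\text{ odd}}\langle\bar x_j,\bar x_{j+1}\rangle\,\big\langle F_{x_j}(\langle\vartheta,x_j\rangle),\,F_{x_{j+1}}(\langle\vartheta,x_{j+1}\rangle)\big\rangle.$$

Fix the $x_j$, and let $\varsigma$ be the least singular value of the $p\times d$ matrix they form. The Gaussian vector $(\langle\vartheta,x_j\rangle)_j$ has covariance at least $r^2\varsigma^2I_p$. It is therefore the sum of a Gaussian vector and an independent $\mathcal N(0,r^2\varsigma^2I_p)$ vector. Averaging over the latter replaces each $F_{x_j}$ by $F_{x_j}*g_{r\varsigma}$, whose norm is at most $2\omega(\Lambda_tr\varsigma)$. By Cauchy–Schwarz,
$$\|\,|D|\,\|_p\le2\sqrt{d+1}\,\|\omega(\Lambda_tr\varsigma)\|_{2p}.$$

For $d-p\ge4$ and $A\ge1$, [HMT11, Proposition 10.4] states that
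$$\Pr\left(\varsigma\le\frac{d-p+1}{eA\sqrt d}\right)\le A^{-(d-p+1)}.$$
Here $p\le d/2$, so $\varsigma\ge\sqrt d/(2eA)$ except with probability $A^{-d/2}$. On that event $\Lambda_tr\varsigma\ge C_0\ell/(4eA)$, because $m\ge d/(2\ell^2)$. Using $d/(4p)\ge\ell^2/8$, we obtain
$$\|\,|D|\,\|_p\le C\sqrt d\,\Big(e^{-(C_0\ell/(8eA))^2}+A^{-\ell^2/8}\Big).$$
Choose $A$ and then $C_0$ so that this is at most $e^{-34\ell^2}$. Markov's inequality bounds the probability in the lemma by $e^{-2p\ell^2}\le e^{-2d}$. ∎

Lemma A.1 does not apply directly to $\Delta_t$, which depends on the other records and hence on the parameter. The next lemma gives one exceptional set that works for all values of those records. For a level $s$, put
$$\rho=sn^{-4},\qquad \kappa^{(0)}=\delta_0-g_\rho,\qquad \kappa^{(1)}=\rho g_\rho'.$$
Both measures have total mass zero and norm at most $2$.

**Lemma A.2.** *There are $s_{t-1}$-thin sets $\mathcal B_{t,s}(w_{<t})$ such that, for $\kappa\in\{\kappa^{(0)},\kappa^{(1)}\}$, all $\vartheta$ and all $z_2,\dots,z_n$,*
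$$\mathbb E^\circ\Big[\mathbf 1\{\vartheta\notin\mathcal B_{t,s}(W_{<t})\}\,\big|D_\vartheta^{\kappa_t^>}[\Delta_t]\big|^2\Big]\le C\mu_t^2n^{-20}.$$

*Proof.* Write $w=w_{<t}$ and $\phi=(\phi_1,\dots,\phi_{t-1})$, so that $|\phi|\le1$. Let $S=\sum_{i\ge2}\phi(z_i)$, which has norm at most $n$. Since $u_{<t}=w-S$, we have $L_{t-1}=e^f$ with
$$f(z)=f_w(z)-\langle S,\phi(z)\rangle,\qquad f_w(z)=\langle w,\phi(z)\rangle-\tfrac12|\phi(z)|^2.$$
Also, $\Delta_t=L_{t-1}\chi$, where
$$\chi(z)=e^{\langle u_t,\phi_t(z)\rangle-|\phi_t(z)|^2/2}-1.$$
View $\chi(z)$ as an element of $L^2(u_t)$. It depends only on $(w,z)$, and its norm is at most $2\mu_t$.

Let $K=\lceil15\ell\rceil$, and define
$$Q(z)=\mathbf 1\{|f_w(z)|\le2n\}\sum_{j\le K}f(z)^j/j!.$$
Then $|L_{t-1}-Q|\le2^{-K}e^{2|f|}$. When the indicator is one, this follows by comparing Taylor series. When it is zero, it follows from $|f|>n\ge K$. Lemma 2.3 bounds $\mathbb E^\circ e^{4|f(z)|}$ by a constant. So by (5),
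$$\mathbb E^\circ\big|D_\vartheta^{\kappa_t^>}[(L_{t-1}-Q)\chi]\big|^2\le C\mu_t^2\,4^{-K}\le C\mu_t^2n^{-20}.\tag{6}$$

Next, $Q(z)=\langle a,\Psi_w(z)\rangle$, where
$$a=\bigoplus_{j\le K}\frac{(1,-S)^{\otimes j}}{\sqrt{j!}},\qquad \Psi_w(z)=\mathbf 1\{|f_w(z)|\le2n\}\bigoplus_{j\le K}\frac{(f_w(z),\phi(z))^{\otimes j}}{\sqrt{j!}}.$$
Both vectors have norm at most $2(3n)^K$. Given $w$, only $a$ depends on the other records. Thus
$$\Phi_w=\frac{\Psi_w\otimes\chi}{4(3n)^K\mu_t}$$
is determined by $w$ and satisfies $|\Phi_w|\le1$.

Let $\mathcal B_{t,s}(w)$ be the set of $\vartheta$ for which $|D_\vartheta^{\kappa_t^>}[\Phi_w]|>e^{-32\ell^2}$ for at least one of the two choices of $\kappa$. This set is $s_{t-1}$-thin by Lemma A.1 and (2). Outside it,
$$\Big(\mathbb E_{u_t}\big|D_\vartheta^{\kappa_t^>}[Q\chi]\big|^2\Big)^{1/2}\le8(3n)^{2K}\mu_te^{-32\ell^2}\le\mu_tn^{-10}.$$
Together with (6), this proves the lemma. ∎

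*Proof of Proposition 4.4.* Take the sets of Lemma A.2. Fix a level $s$, and let $\bar t$ be the last $t$ with $s_t\ge s$. We add noise of size $\rho$ to the labels, move the parameter from $\theta$ to $\theta^s$, and remove the noise again.

**Step 1: the effect of one record.** Fix $(\theta,G)$, the other records, a point $\vartheta=\theta^\tau$ with $\tau\in\mathcal G_s$, and $\kappa\in\{\kappa^{(0)},\kappa^{(1)}\}$. Since $\kappa$ has mass zero,
$$D_\vartheta^\kappa[L_R]=M_R+H,\qquad M_t=\sum_{v\le t}D_\vartheta^{\kappa_v^<}[\Delta_v],\qquad H=\sum_{v\le R}D_\vartheta^{\kappa_v^>}[\Delta_v].$$
Both are sums of martingale differences in the reference run.

To bound $H$, let $A_v=\{v\le R,\ \vartheta\in\mathcal B_{v,s}(W_{<v})\}$. By the definition of $R$, every transcript satisfies $\sum_v\mu_v^2\mathbf 1_{A_v}\le n^{-40}$. On $A_v$, use Cauchy–Schwarz and (5) with $q=4$. On the rest of $\{v\le R\}$, use Lemma A.2. This gives
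$$\mathbb E^\circ|H|^2\le C\sum_v\mu_v^2\big(n^{-20}+\mathbb P^\circ(A_v)^{1/2}\big)\le Cn^{-20},\tag{7}$$
where the last step is Cauchy–Schwarz over $v$.

For the low frequencies, both choices of $\kappa$ satisfy $\|\kappa_v^<\|\le\rho\|k_v'\|_1\le C\rho\Lambda_v$. The recursion for $V_v$ gives
$$\mu_v^2\Lambda_v^2\le\frac{C\ell^4\mu_v^2V_{v-1}}{d^2}=\frac{C\ell^4(V_v-V_{v-1})}{\Xi^2n^2}.$$
These terms telescope, and $V_{\bar t}\le s^{-2}$. Hence
$$\Big(\sum_{v\le\bar t}\mu_v^2\|\kappa_v^<\|^2\Big)^{1/2}\le\frac{C\ell^2}{\Xi}\cdot\frac{\rho}{ns}.\tag{8}$$

**Step 2: adding and removing label noise.** Keep $(\theta,G)$, and hence $E$, fixed. Let $P^\tau$ be the law of a record with label $\langle\theta^\tau,x\rangle+\mathcal N(0,\rho^2)$. Let $F(\tau)$ be the probability of $E$ when all records have law $P^\tau$.

At $\tau\in\{0,s\}$, add the label noise to one record at a time. By Lemma 2.3, each step changes the probability of $E$ by at most $\mathbb E^\circ|D_{\theta^\tau}^{\kappa^{(0)}}[L_R]|$, averaged over the other records. By (5), (7), (8) and orthogonality of martingale differences, this is at most $Cn^{-5}$. Therefore
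$$|F(0)-\mathbb P_\theta(E)|+|F(s)-\mathbb P_{\theta^s}(E)|\le Cn^{-4}.\tag{9}$$

**Step 3: the derivative at a grid point.** Fix $\tau\in\mathcal G_s$, and take $\kappa=\kappa^{(1)}$. Let $\mathbb E^\circ$ now also average over the other records, drawn from $P^\tau$. Put
$$P_t=\int L_t\,dP^\tau,\qquad \xi=\Big(0,\tfrac{d}{d\tau}\theta^\tau\Big)\in\mathbb R^{d+1}.$$
Differentiating the product law of the records and using symmetry gives
$$F(\tau)=\mathbb E^\circ[\mathbf 1_EP_R],\qquad F'(\tau)=-\frac n\rho\,\mathbb E^\circ\big[\mathbf 1_E\langle\xi,M_R+H\rangle\big].$$
Define
$$M^*=\frac{ns}\rho\max_{t\le\bar t}|\langle\xi,M_t\rangle|,\qquad P^*=\max_{t\le\bar t}P_t^{-1}.$$
For $a\ge0$, $p>0$ and $q\ge2$, we have $(a-p)_+\le a^qp^{1-q}$. With (7) and $ns/\rho=n^5$, this yields
$$\big(-sF'(\tau)-F(\tau)\big)_+\le\mathbb E^\circ\big[(M^*)^q(P^*)^{q-1}\big]+Cn^{-5}|\xi|.\tag{10}$$

Now average over $(\theta,G)$. The vector $\frac d{d\tau}\theta^\tau$ is standard Gaussian and independent of $\theta^\tau$; this is the rotation argument of Maurey and Pisier [Pis86]. Hence $\xi$ is independent of the unstopped process $(M_t)$.

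Real martingale differences $X_v$ satisfy $\|\sum_vX_v\|_p^2\le(p-1)\sum_v\|X_v\|_p^2$ for $p\ge2$ [Rio09]. Combine this with Doob's inequality, the Gaussian moments of $\xi$, (5), Lemma 2.3 and (8). The result is
$$\|M^*\|_{2q}\le Cq^{3/2}e^{4q\mu^2}\ell^2/\Xi.$$
The process $P_t^{-1}$ is a submartingale. Doob's inequality, Jensen's inequality and Lemma 2.3 give $\|P^*\|_{2q}\le2e^{2q\mu^2}$. So the first term on the right of (10) has expectation at most
$$\big(Cq^{3/2}e^{6q\mu^2}\ell^2/\Xi\big)^q.$$

Take $q=\lceil\min(\ell,\sqrt\ell/\mu)\rceil$. Then $q\mu^2\le1+\mu\sqrt\ell$ and $q(1+\mu\sqrt\ell)\ge\ell$. For $C_1\ge10$ and large $n$, the base is at most $e^{-4(1+\mu\sqrt\ell)}$, so its $q$-th power is at most $n^{-4}$. Since $\mathbb E|\xi|\le\sqrt n$, we conclude that
$$\mathbb E_{\theta,G}\big(-sF'(\tau)-F(\tau)\big)_+\le Cn^{-4}.\tag{11}$$

**Step 4: integration along the path.** Let $h^2=|\theta|^2+|G|^2$. The first two derivatives of $\theta^\tau$ have norm at most $h$. Differentiating the Gaussian label density gives, for any event $E$,
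$$|F'|\le\frac{\sqrt n\,h}\rho,\qquad |F''|\le\frac{\sqrt n\,h}\rho+\frac{2nh^2}{\rho^2}.$$
So $sF'+F$ changes by at most $Cn^{-5}(1+h^2)$ between adjacent grid points. As $\mathbb Eh^2\le2n$, the bound (11) extends to every $\tau\in[0,s]$. Integrating the derivative of $e^{\tau/s}F(\tau)$ gives
$$F(0)-eF(s)\le\frac es\int_0^s\big(-sF'(\tau)-F(\tau)\big)_+\,d\tau.$$
Take expectations and apply (9). ∎

### A.3 A Separation from General Private Algorithms

The following simple use of distance to instability [TS13] shows that Theorem 4.1 fails when the statistic need not be a sum.

**Proposition A.3.** *Let $\sigma=0$ and $0<\alpha\le B$. There is an $\alpha$-accurate $\mu$-GDP algorithm whenever*
$$n\ge2d+C\sqrt{d\log(3B/\alpha)}/\mu.$$

*Proof.* Take an $\alpha$-net $\mathcal A$ of the radius-$B$ ball with at most $(3B/\alpha)^d$ points. Given a dataset, choose a parameter in the ball that exactly fits the most records, and let $f$ be its nearest net point. Break ties by a fixed measurable rule.

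For $a\in\mathcal A$, let $h_a$ be the least number of records that must be changed to make $f\ne a$, capped at $n$. At most one $h_a$ is nonzero, and each changes by at most one between neighbors. So $h=(h_a)_{a\in\mathcal A}$ has sensitivity at most $\sqrt2$. Output the index of the largest coordinate of $GM(h,\mu)$.

Almost surely, every parameter other than $\theta$ fits fewer than $d$ records. Hence the net point assigned to $\theta$ has $h_a\ge(n-d)/2\ge n/4$. With probability at least $1/2$, every noise coordinate has magnitude $O(\sqrt{d\log(3B/\alpha)}/\mu)$, which is less than $n/8$ when $C$ is large enough. The output is then within $\alpha$ of $\theta$. ∎

For $\mu=1$ and $\alpha=Be^{-d}$, this algorithm uses $O(d)$ records. By Corollary 4.2, every noisy-sum algorithm needs $d^{3/2-o(1)}$ records, whatever its number of rounds.
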